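# Constant Step-Size SPSA with Deterministic Perturbation Cycles: An Exponential Trade-off Between Cycle Length and Stability

Claude

*Autonomous unpublished manuscript*

Simultaneous perturbation stochastic approximation (SPSA) can be run with a fixed cycle of ±1 perturbation vectors in place of random ones. In dimension $N$, about $N$ vectors suffice to average out the bias of the gradient estimate. In this article, we ask how long the cycle must be if the algorithm is also to tolerate the step-sizes that random perturbations allow. We consider two-simulation SPSA with a constant step-size on strictly convex quadratic costs, and let $\tau$ bound the product of the step-size and the trace of the Hessian. Random perturbations are stable in mean square for all $\tau<2/3$. We prove that a ±1 cycle that is stable on all such costs must have length $e^{\Omega(\tau N)}$, whatever its vectors and their order. Matching the step-size of the randomized algorithm therefore takes a cycle of length $2^{\Omega(N)}$, and Hadamard cycles are optimal to within a factor $O(\log N)$ in step-size among all cycles of polynomial length. Conversely, for large $N$ and $\tau\le c/\log N$, we show that there are cycles of length $(Ne^{\tau N})^{O(1)}$ that converge on all such costs at the rate of the randomized algorithm, up to a constant factor in the exponent. In this range, the logarithm of the shortest stable cycle length is thus $\Theta(\tau N+\log N)$.

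Additional Key Words and Phrases: Simulation optimization, SPSA, deterministic perturbations, Hadamard matrices, stability, lower bounds

## 1. INTRODUCTION

The SPSA algorithm of Spall [1992] estimates a gradient in $N$ dimensions from two evaluations of the cost, taken along a random ±1 direction. Following Sandilya and Kulkarni [1997], Bhatnagar, Fu, Marcus and Wang [2003] replaced the random directions by a deterministic cycle. They gave a lexicographic cycle of length $2^{N-1}$ and a Hadamard cycle of length less than $2N$, and they asked whether cycles of intermediate length, or other orderings, might do better. Xiong et al. [2002] studied asymptotic normality under deterministic perturbations. Chandramouli et al. [2018] reached the minimal length $N+1$ for the required averaging identities by allowing real-valued vectors. Prashanth et al. [2020] extended the approach to random directions and second-order algorithms.

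In these articles the step-size tends to zero, and the cycle enters mainly through its averages. Averages do not determine how large a step the algorithm can take. With random perturbations, the mean-square stability threshold is of order $1/\operatorname{tr}A$, where $A$ is the Hessian; Song et al. [2026] determine it exactly for Gaussian directions. This dependence on the trace is a standard explanation for the success of SPSA in very high dimensions [Malladi et al. 2023]. For a cycle, the elementary guarantee is only $2/(N\operatorname{tr}A)$.

We determine how much of this factor $N$ a longer cycle can recover. Let $P^*(N,\tau)$ be the least length of a ±1 cycle for which two-simulation SPSA with constant step-size $a$ converges on every strictly convex quadratic with $a\operatorname{tr}A\le\tau$. We prove that

$$\log P^*(N,\tau)\ \ge\ c\,(\tau N+\log N)\qquad\text{for }N\ge2,\ 0<\tau\le2,$$

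$$\log P^*(N,\tau)\ \le\ C\,(\tau N+\log N)\qquad\text{for large }N,\ 0<\tau\le c/\log N,$$

where $c$ and $C$ are absolute constants. Thus the admissible step-size grows only with the logarithm of the cycle length. The lower bound gives actual divergence on one fixed quadratic, with exact cost evaluations. The cycles in the upper bound satisfy the averaging identities of Bhatnagar et al. [2003] exactly; their existence is shown by a probabilistic argument. We do not prove an upper bound for $\tau>c/\log N$. Nothing here conflicts with convergence under vanishing step-sizes.

The closest earlier lower bounds that we know are the following. Sun and Ye [2021] show that cyclic coordinate descent can be slower than its randomized version by a factor of order $N^2$. Their result concerns one particular cycle of directions. Peng et al. [2026] separate all deterministic methods from randomized ones under a bound on the curvature trace. Their costs are nonconvex, and their measure is the number of evaluations needed to find a stationary point. Neither result constrains the length of a cycle. We know of no previous lower bound on that length beyond the linear one from a rank argument.

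Section 2 sets up the problem and proves the lower bound. Section 3 constructs the long cycles. Section 4 draws consequences for the Hadamard and lexicographic constructions, and Section 5 lists what remains open.

## 2. ALGORITHMS WITH PERIODIC DETERMINISTIC PERTURBATIONS

Let $N\ge2$ and $J(\theta)=\frac12\theta^TA\theta$, with $A$ symmetric and positive definite. Given perturbations $\Delta_n\in\{\pm1\}^N$ and constants $a,\delta>0$, two-simulation SPSA updates the $i$th component of the parameter by

$$\theta_{n+1,i}=\theta_{n,i}-a\,\frac{J(\theta_n+\delta\Delta_n)-J(\theta_n-\delta\Delta_n)}{2\delta\Delta_{n,i}}.$$

This is recursion (12) of Bhatnagar et al. [2003] with the step-size held constant and the projection inactive, as it is near an interior minimizer. With $B=aA$, it reads

$$\theta_{n+1}=(I-\Delta_n\Delta_n^TB)\,\theta_n. \tag{1}$$

If the evaluations carry additive zero-mean noise and the $\Delta_n$ are deterministic, then (1) governs the mean of the iterates.

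A *cycle of length $P$* is a sequence $(\Delta_n)_{n\in\mathbb Z}$ in $\{\pm1\}^N$ with $\Delta_{n+P}=\Delta_n$. Put

$$M(B)=(I-\Delta_{P-1}\Delta_{P-1}^TB)\cdots(I-\Delta_0\Delta_0^TB).$$

The cycle is *$\tau$-stable* if the spectral radius $\rho(M(B))$ is less than one for every $B\succ0$ with $\operatorname{tr}B\le\tau$. Then $P^*(N,\tau)$ is the least length of a $\tau$-stable cycle, or $\infty$ if there is none. If $P<N$, some $\theta\ne0$ has $\Delta_n^TB\theta=0$ for all $n$. Hence $P^*(N,\tau)\ge N$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and logarithms are natural. We write

$$g_n=B\theta_n,\qquad r_n=\Delta_n^Tg_n,\qquad q_n=\Delta_n^TB\Delta_n,\qquad \mathcal E_n=\theta_n^TB\theta_n,\qquad \mu=\lambda_{\min}(B).$$

From (1),

$$\mathcal E_{n+1}=\mathcal E_n-(2-q_n)r_n^2. \tag{2}$$

Since $q_n\le\tau N$, every cycle that spans $\mathbb R^N$ is $\tau$-stable for $\tau<2/N$.

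If $\Delta$ is uniform on $\{\pm1\}^N$, then $\mathbb E\langle\Delta,v\rangle^2\langle\Delta,g\rangle^2\le3|v|^2|g|^2$. Diagonalizing $B$ gives

$$\mathbb E\big[(\Delta^TB\Delta)\,\Delta\Delta^T\big]\preceq3\tau I. \tag{3}$$

Also $|g_n|^2\ge\mu\mathcal E_n$. So for independent uniform perturbations and $\tau<2/3$,

$$\mathbb E\,\mathcal E_{n+1}\le\big(1-(2-3\tau)\mu\big)\,\mathbb E\,\mathcal E_n. \tag{4}$$

### 2.1 Stability as a Bound on a Polynomial

Fix $0<\tau\le2$ and a cycle of length $P\ge N$. Define

$$R=\max\Big\{1,\ \max\big\{\rho(M(B)):\ \operatorname{tr}B\le\tau,\ B\succeq\tfrac{\tau}{4NP^2}I\big\}\Big\},\qquad \Lambda=36NP^3R.$$

A $\tau$-stable cycle has $R=1$. We shall show that $\Lambda$ is always exponentially large in $\tau N$.

It is easy to choose $B$ so that the iterates grow for a short time. The difficulty is that the rest of the cycle might undo this growth. We get around it by making two steps singular, so that the trace of $M(B)$ splits into a product. One factor then has a zero very close to the origin, and the other factor cannot remove it.

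We use two classical facts [Borwein and Erdélyi 1995].

- *Chebyshev's bound.* A real polynomial of degree at most $d$, in which $t^d$ has coefficient $\alpha$, has maximum modulus at least $2^{-d}|\alpha|$ on $[-1,1]$.
- *Markov's inequality.* A real polynomial $F$ of degree at most $P$ satisfies $\max_{[0,1]}|F'|\le2P^2\max_{[0,1]}|F|$.

Applying Markov's inequality to each term of the Taylor series gives

$$|F(\varepsilon)-F(0)|\le\big(e^{2P^2|\varepsilon|}-1\big)\max_{[0,1]}|F|,\qquad\varepsilon\in\mathbb C. \tag{5}$$

**LEMMA 2.1.** *If $B\succeq0$ and $\operatorname{tr}B\le\tau/2$, then $|\operatorname{tr}M(B)|\le8NR$.*

PROOF. The function $F(t)=\operatorname{tr}M\big(B+\frac{\tau}{4N}(t+P^{-2})I\big)$ is a polynomial of degree at most $P$. By the definition of $R$, it is bounded by $NR$ on $[0,1]$. By (5), $|F(-P^{-2})|\le e^2NR$. □

**LEMMA 2.2.** *Suppose that $\tau N\ge8$, and let $u$ be a unit vector.*

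(a) *If $i<j\le i+P$ and $u$ is orthogonal to $\Delta_i$ and $\Delta_j$, then*
$$\prod_{i<n<j}\frac{\tau\langle\Delta_n,u\rangle^2}{32}\le\Lambda.$$

(b) *For every unit vector $u$, the same bound holds for the product over a full period $0\le n<P$.*

PROOF. Let $w=\sqrt{\tau/8}\,u$ and $y_n=\langle\Delta_n,w\rangle$. The factors in the statement are $y_n^2/4$.

For (b), note that
$$\operatorname{tr}M(t^2ww^T)-(N-1)=\prod_{0\le n<P}(1-t^2y_n^2).$$
By Lemma 2.1, this is bounded by $9NR$ for $t\in[-1,1]$. Chebyshev's bound gives the claim.

For (a), we may assume $j>i+1$. Choose $\kappa=\pm1$ with $\kappa\langle\Delta_i,\Delta_j\rangle\ge0$, and let
$$v_*=\frac{\Delta_i+\kappa\Delta_j}{N+|\langle\Delta_i,\Delta_j\rangle|}.$$
Then $\langle\Delta_i,v_*\rangle=1$ and $\langle\Delta_j,v_*\rangle=\kappa$. Moreover $v_*\perp w$ and $|v_*|^2\le2/N\le\tau/4$. Fix $t\in[-1,1]$ and put
$$v=v_*+tw,\qquad x_n=\langle\Delta_n,v\rangle,\qquad B_\varepsilon=vv^T+\varepsilon ww^T.$$
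For $\varepsilon\in[0,1]$, we have $\operatorname{tr}B_\varepsilon\le\tau/2$. Let
$$T_n=I_2-\begin{pmatrix}x_n\\y_n\end{pmatrix}\begin{pmatrix}x_n&\varepsilon y_n\end{pmatrix}=\begin{pmatrix}1-x_n^2&-\varepsilon x_ny_n\\-x_ny_n&1-\varepsilon y_n^2\end{pmatrix}.$$
We have $\Delta_n^TB_\varepsilon\Delta_l=x_nx_l+\varepsilon y_ny_l$. Expanding the products and using the cyclic invariance of the trace, we obtain
$$F(\varepsilon):=\operatorname{tr}M(B_\varepsilon)-(N-2)=\operatorname{tr}(T_{i+P-1}\cdots T_i).$$
This polynomial has degree at most $P$ and is bounded by $9NR$ on $[0,1]$.

By construction, $T_i=T_j=\operatorname{diag}(0,1)$. Therefore $F=p\,\tilde p$, where
$$p(\varepsilon)=(T_{j-1}\cdots T_{i+1})_{22},\qquad\tilde p(\varepsilon)=(T_{i+P-1}\cdots T_{j+1})_{22},$$
with $\tilde p=1$ if $j=i+P$. At $\varepsilon=0$, the second column of every $T_n$ is $(0,1)^T$. Hence $p(0)=\tilde p(0)=1$.

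If $\varepsilon$ is a complex zero of $p$, then it is a zero of $F$, and (5) gives
$$2P^2|\varepsilon|\ge\log\Big(1+\frac1{9NR}\Big)\ge\frac1{18NR}.$$
Now $-p'(0)$ is the sum of the reciprocals of the zeros of $p$, of which there are at most $P$. It follows that
$$|p'(0)|\le\Lambda\qquad\text{for every }t\in[-1,1]. \tag{6}$$

On the other hand, differentiating the matrix product gives
$$p'(0)=-\sum_{i<n<j}y_n^2+\sum_{i<l<n<j}x_ly_l\,x_ny_n\prod_{l<h<n}(1-x_h^2).$$
Substitute $x_n=\langle\Delta_n,v_*\rangle+ty_n$, and let $L=j-i-1$. The right-hand side is a polynomial in $t$ of degree at most $2L-2$. If $L\ge2$, only the term with $l=i+1$ and $n=j-1$ contributes to $t^{2L-2}$. For every $L\ge1$, the coefficient of $t^{2L-2}$ is thus $\pm\prod_{i<n<j}y_n^2$. Chebyshev's bound and (6) complete the proof. □

It is more convenient to work with matrices than with single vectors $u$. The Gaussian averaging used for this is a standard way to bound products of linear forms.

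**COROLLARY 2.3.** *Suppose that $\tau N\ge8$, and let $G\succeq0$ with $\operatorname{tr}G\le1$. The product of the numbers $\tau\Delta_n^TG\Delta_n/128$ over a full period is at most $\Lambda$. So is their product over $i<n<j$, provided that $i<j\le i+P$ and $G\Delta_i=G\Delta_j=0$.*

PROOF. We may assume that the product is nonempty and positive. Let $\xi$ be a centered Gaussian vector with covariance $G$. A standard normal variable $Z$ has $\mathbb E\log Z^2=-1.27\ldots>-\log4$. Also $\mathbb E\log|\xi|^2\le0$, by Jensen's inequality. So $u=\xi/|\xi|$ satisfies
$$\mathbb E\log\langle\Delta_n,u\rangle^2\ge\log(\Delta_n^TG\Delta_n/4).$$
Sum over $n$ and apply Lemma 2.2, noting that $u$ lies in the range of $G$ almost surely. □

### 2.2 The Lower Bound

Suppose that some $\tau N/100$ consecutive perturbations are mutually orthogonal. Taking $u$ along the sum of all but the first and last of them, Lemma 2.2(a) gives $\Lambda\ge e^{\Omega(\tau N)}$ at once. A general cycle may repeat vectors or change slowly, and then the interval has to be chosen with care. We choose it by an extremal argument. The optimality condition (7) below is of the kind familiar from optimal design [Kiefer and Wolfowitz 1960].

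**THEOREM 2.4.** *There is an absolute constant $c_1>0$ with the following property. Let $N\ge2$ and $0<\tau\le2$, and consider any cycle in $\{\pm1\}^N$ of length $P\ge N$. If $36NP^3<e^{c_1\tau N}$, then there is a matrix $B\succ0$, with $\operatorname{tr}B\le\tau$ and condition number at most $4NP^2$, such that*
$$\rho(M(B))\ge\frac{e^{c_1\tau N}}{36NP^3}>1.$$
*In particular, $P^*(N,\tau)\ge\max\{N,\ (e^{c_1\tau N}/36)^{1/4}\}$.*

PROOF. Let $k=\tau N/8000$. It suffices to prove that $\log\Lambda\ge k/160$. This is trivial for $k<112$, so assume $k\ge112$. Note that $k\le N$.

Put $f_n=\Delta_n/\sqrt N$. For a finite interval of integers $\mathcal I$ and a matrix $G\succeq0$ with $\operatorname{tr}G=k$, define
$$\Psi(\mathcal I,G)=\sum_{n\in\mathcal I}\log(f_n^TGf_n)\in[-\infty,\infty).$$

*Step 1: An extremal interval.* Suppose that $\Psi(\mathcal I,G)\ge0$ for some $G$ and some interval of length $P$. Corollary 2.3, applied to $G/k$, then gives $\log\Lambda\ge P\log(8000/128)\ge k$, and we are done.

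Otherwise, removing a full period from an interval never decreases $\Psi$. By periodicity and compactness, $\Psi$ attains its maximum $\Psi^*$ over all pairs $(\mathcal I,G)$. Fix a maximizing pair and write $\sigma_n=f_n^TGf_n$.

To bound $\Psi^*$ from below, take $h=\lfloor k/3\rfloor$ consecutive indices and the matrix $(k/h)\sum f_nf_n^T$, summed over those indices. This gives $\Psi^*\ge h\log3\ge k/160$. In particular, $\mathcal I$ is nonempty and $\sigma_n>0$ on $\mathcal I$.

For a unit vector $b$, the derivative of $\Psi(\mathcal I,(1-t)G+tk\,bb^T)$ at $t=0$ is nonpositive. That is,
$$\sum_{n\in\mathcal I}\frac{\langle f_n,b\rangle^2}{\sigma_n}\le\frac{|\mathcal I|}{k}. \tag{7}$$

*Step 2: The endpoints.* Let $j=1+\max\mathcal I$. Maximality gives $\sigma_j\le1$. Call an index $n$ *suitable* if $\sigma_n\le6$ and $|\langle f_n,f_j\rangle|\le1/2$.

Consider $G'=(1-12/k)G+12f_jf_j^T$, which has trace $k$. Every unsuitable $n$ has $f_n^TG'f_n>3$. Every $n\in\mathcal I$ has $\log f_n^TG'f_n\ge\log\sigma_n-24/k$. Suppose that the $d$ indices immediately to the left of $\mathcal I$ are all unsuitable. Adjoining them to $\mathcal I$ and using $G'$, we obtain
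$$\Psi^*\ge\Psi^*-24|\mathcal I|/k+d.$$
So there is a suitable index $i<\min\mathcal I$ with at most $24|\mathcal I|/k$ indices between it and $\mathcal I$.

*Step 3: Projecting out the endpoints.* Let $Q$ be the orthogonal projection onto the plane spanned by $f_i$ and $f_j$. Since $|\langle f_i,f_j\rangle|\le1/2$, we have $Q\preceq2(f_if_i^T+f_jf_j^T)$. Hence $\operatorname{tr}(QG)\le14$. Apply (7) to an orthonormal basis of the plane that diagonalizes $QGQ$. This yields
$$\sum_{n\in\mathcal I}\frac{f_n^TQGQf_n}{\sigma_n}\le\frac{14|\mathcal I|}{k}.$$
Call $n$ *good* if $n\in\mathcal I$ and $f_n^TQGQf_n\le\sigma_n/4$. At most $56|\mathcal I|/k$ members of $\mathcal I$ are not good. So there are at least $|\mathcal I|/2$ good indices, and the number $D$ of indices in $(i,j)$ that are not good satisfies $D\le80|\mathcal I|/k$.

Define
$$\tilde G=\frac1{2k}(I-Q)\Big(G+\frac IN\Big)(I-Q),\qquad\varphi_n=\frac{\tau\Delta_n^T\tilde G\Delta_n}{128}.$$
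Then $\operatorname{tr}\tilde G\le1$ and $\tilde G\Delta_i=\tilde G\Delta_j=0$. For good $n$, the triangle inequality for the seminorm defined by $G$ gives
$$\varphi_n\ge\frac{8000}{256}\cdot\frac{\sigma_n}{4}\ge e^2\sigma_n.$$

Call $n\in(i,j)$ a *repeat* if $\Delta_n\in\{\pm\Delta_i,\pm\Delta_j\}$. A repeat is never good. We claim that $\varphi_n\ge N^{-2}$ whenever $n$ is not a repeat. To see this, multiply all vectors coordinatewise by $\Delta_i$. The plane then consists of the vectors that are constant on each of two blocks of coordinates: the block where $\Delta_i$ and $\Delta_j$ agree, and the block where they differ. A ±1 vector other than the four listed takes both signs on one of the blocks. Its squared distance from the plane is therefore at least $2$, and the term $I/N$ in $\tilde G$ gives the claim.

*Step 4: Summing up.* The repeats cut $(i,j)$ into at most $D+1$ intervals. The two endpoints of each interval carry vectors in the kernel of $\tilde G$. They are at most $P$ apart, since $\Delta_i$ recurs with period $P$. Applying Corollary 2.3 to each interval, we get
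$$\sum_{n\in(i,j),\ n\text{ not a repeat}}\log\varphi_n\le(D+1)\log\Lambda.$$
Since $\sigma_n\le k\le N$, the good indices contribute at least $|\mathcal I|+\Psi^*-D\log N$ to this sum. The other indices contribute at least $-2D\log N$. Using $\Lambda\ge N^3$, we conclude that
$$\Psi^*+|\mathcal I|\le(1+2D)\log\Lambda\le\Big(1+\frac{160|\mathcal I|}{k}\Big)\log\Lambda.$$
As $\Psi^*\ge k/160$, this gives $\log\Lambda\ge k/160$. □

## 3. A CONSTRUCTION OF LONG STABLE CYCLES

We now show that the exponential dependence on $\tau N$ is the correct one. We draw a long random word of perturbations and prove that it works for all Hessians at once. We then combine it with a Hadamard matrix to obtain the averaging identities (P.1) and (P.2) of Bhatnagar et al. [2003], which for ±1 vectors read
$$\sum_{n=0}^{P-1}\Delta_n\Delta_n^T=PI,\qquad\sum_{n=0}^{P-1}\Delta_n=0. \tag{8}$$

Throughout this section, $N$ exceeds a large absolute constant, and $0<\tau\le c_2/\log N$ for a small absolute constant $c_2$. Put
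$$s=\tau N,\qquad z=\lceil(Ne^s)^{128}\rceil,\qquad m=z^{24},\qquad D=N^{104}.$$
We choose the constants so that
$$\log m\le N,\qquad\tau\le2^{-10},\qquad256\,\tau\log(2D)\le\tfrac12. \tag{9}$$

Let $\Delta_0,\dots,\Delta_{m-1}$ be independent and uniform on $\{\pm1\}^N$, and let $\mathcal B=\{B\succeq0:\operatorname{tr}B\le\tau\}$. The vectors $g_n$ obey
$$g_{n+1}=(I-B\Delta_n\Delta_n^T)g_n.$$
This recursion makes sense for every $B\in\mathcal B$ and every $g_0$. Write $\Phi_B(n,j)$ for the matrix taking $g_j$ to $g_n$, and put $u_n=|g_n|^2$.

Fix an $m^{-3}$-net $\mathcal N\subset\mathcal B$ in the operator norm. By the usual volume bound [Vershynin 2018], we may take $|\mathcal N|\le(3m^3)^{N^2}\le e^{4N^3}$. For $B\in\mathcal B$, let $B'$ be a nearest point of $\mathcal N$.

We say that an event is *overwhelming* if it fails with probability at most $e^{-N^4/2}$. Any $e^{O(N^3)}$ overwhelming events hold together with probability $1-o(1)$ as $N\to\infty$.

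We use the inequality of Azuma [1967] and Hoeffding [1963]. If $Y_j$ are supermartingale differences with $|Y_j|\le c_j$, then $\mathbb P(\sum Y_j\ge x)\le\exp(-x^2/(2\sum c_j^2))$.

### 3.1 A Uniform Bound on Transients

By (2), only steps with large $q_n$ can increase the cost. The first lemma limits their total size, simultaneously for all $B$.

**LEMMA 3.1.** *With probability $1-o(1)$, for all $B\in\mathcal B$ and all indices $0\le n_1<\dots<n_h<m$,*
$$\sum_{l=1}^hq_{n_l}\le32s+16\tau\sum_{l=1}^{h-1}\log\big(2(n_{l+1}-n_l)\big).$$

PROOF. For a unit vector $v$, we have $\mathbb E\exp(\langle\Delta,v\rangle^2/4)\le\sqrt2$. Put $y=4N+2\sum_l\log(2(n_{l+1}-n_l))$. Then
$$\mathbb P\Big(\sum_l\langle\Delta_{n_l},v\rangle^2\ge4y\Big)\le2^{h/2}e^{-y}.$$
Sum this over $h$, over $n_1$, over the gaps, and over a $1/4$-net of the unit sphere with at most $9^N$ points. The total is at most
$$9^Nm\,e^{-4N}\sum_{h\ge1}2^{h/2}(\pi^2/24)^{h-1}=o(1).$$
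The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So outside the exceptional event, $\|\sum_l\Delta_{n_l}\Delta_{n_l}^T\|\le8y$. Hence $\sum_lq_{n_l}\le8\tau y$. □

Let $\bar q_j=q_j$ if $q_j>1/16$, and let $\bar q_j=0$ otherwise. The next lemma says that a large value of $u_n$ must come from recent steps with large $q_j$, or from a much larger value in the past.

**LEMMA 3.2.** *Fix $B\in\mathcal B$, a unit vector $g_0$, and $n\le m$. Let $i=\max\{0,n-D\}$. The following event is overwhelming:*
$$u_n\le N^{13}\exp\Big(2\sum_{i\le j<n}\bar q_j\Big)\max\Big\{m^{1/8},\ \max_{0\le j<i}\frac{u_j}{(n-j)^{1/4}}\Big\}. \tag{10}$$

PROOF. Let $\gamma=7/8$, and define
$$S_t=(B+I/t)^{-1},\qquad t_j=N^7+n-j,\qquad\psi_j=g_j^TS_{t_j}g_j,\qquad V_j=t_j^{-\gamma}\psi_j.$$
When discussing step $j$, we write $t=t_{j+1}=t_j-1$. Note that $\psi_j\le(t+1)u_j$.

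Put $r'_j=\Delta_j^TS_tg_j/t$. Since $BS_t=I-S_t/t$ and $BS_tB\preceq B$,
$$\psi_{j+1}\le g_j^TS_tg_j-2r_j^2+2r_jr'_j+q_jr_j^2\le g_j^TS_tg_j-(1-q_j)r_j^2+r_j'^2.$$
Given the past, $r_j'^2$ has mean $|S_tg_j|^2/t^2$. Let $\zeta_j$ be its deviation from this mean. We have
$$S_{t+1}-S_t\succeq\frac{S_t^2}{t(t+1)},\qquad|S_tg_j|^2\le t\psi_j.$$
Therefore
$$\psi_{j+1}\le(1+t^{-2})\psi_j-(1-q_j)r_j^2+\zeta_j,\qquad|\zeta_j|\le N\psi_j/t. \tag{11}$$
We use (11) additively before time $i$ and multiplicatively after it.

*The steps $j<i$.* Since $t^{-\gamma}-(t+1)^{-\gamma}\le\gamma t^{-\gamma-1}$, we have $V_{j+1}-V_j\le t^{-\gamma}Y_j$, where
$$Y_j=(\gamma/t+t^{-2})\psi_j-(1-q_j)r_j^2+\zeta_j.$$
By (3), the conditional mean of $Y_j$ is at most
$$\big[(\gamma+1/t)(1+1/t)-1+3\tau\big]u_j\le0.$$
Also $|Y_j|\le2N^2u_j$.

For $L>0$, consider the variables $t^{-\gamma}Y_j\mathbf 1\{u_j\le L(n-j)^{1/4}\}$. They are supermartingale differences bounded by $2N^2Lt^{-5/8}$. Since $\sum_{t\ge N^7}t^{-5/4}\le1$, their sum over $j<i$ exceeds $N^5L$ with probability at most $e^{-N^4}$.

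Take a union bound over $L=2^h$ with $0\le h\le m^2$. This range suffices, because $u_j\le N^{2m}\le2^{m^2}$. Now choose the least such $L$ for which all the indicators equal one. Since $V_0\le2m^{1/8}$, we obtain
$$V_i\le4N^5\max\Big\{m^{1/8},\ \max_{j<i}u_j(n-j)^{-1/4}\Big\}. \tag{12}$$

*The steps $i\le j<n$.* Define
$$X_j=\frac1{t^2}-\frac{15}{16}\,\frac{r_j^2}{(t+1)u_j}+\frac{\zeta_j}{\psi_j},$$
or $X_j=-\gamma/t$ if $g_j=0$. Then $|X_j|\le3N/t\le1/2$, and the conditional mean of $X_j$ is at most $-\gamma/t$.

The Cauchy–Schwarz inequality gives $r_j^2\le\psi_j\,\Delta_j^TS_{t+1}^{-1}\Delta_j\le\psi_j(q_j+1)$. Also $-(1-q_j)\le-\frac{15}{16}+\bar q_j$. Hence (11) implies
$$\psi_{j+1}\le\psi_j\big(1+X_j+\bar q_j(1+\bar q_j)\big)\le\psi_j\exp(X_j+2\bar q_j).$$
The conditionally centered $X_j$ are bounded by $6N/t$. So their sum exceeds $1$ with probability at most $\exp(-N^5/144)\le e^{-N^4}$. Outside this event, $\sum_jX_j\le1-\gamma\log(t_i/t_n)$, and so
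$$V_n\le e\,\exp\Big(2\sum_{i\le j<n}\bar q_j\Big)V_i.$$
Finally, $u_n\le\psi_n\le N^7V_n$. Together with (12), this proves (10). □

**LEMMA 3.3.** *With probability $1-o(1)$, for all $B\in\mathcal B$ and $0\le j\le n\le m$,*
$$\|\Phi_{B'}(n,j)\|\le z^2,\qquad\|\Phi_B(n,j)\|\le2z^2,\qquad\|\Phi_B(n,j)-\Phi_{B'}(n,j)\|\le1/m.$$

PROOF. Assume the conclusion of Lemma 3.1. Assume also that (10) holds for every matrix in $\mathcal N$, all starting and ending times, and every coordinate vector as initial condition. These events hold together with probability $1-o(1)$. Fix a matrix in $\mathcal N$ and a coordinate vector, and take the starting time to be $0$. Other starting times are handled identically.

Set $n_0=n$ and apply (10) repeatedly. If the maximum at time $n_l$ comes from an earlier time, call that time $n_{l+1}$. Otherwise stop. This produces $n_0>\dots>n_h$ with gaps $d_l=n_{l-1}-n_l>D$. Let $S$ be the set of $j\ge0$ that have $q_j>1/16$ and lie in one of the disjoint intervals $[n_l-D,n_l)$. Since $N^{13}\le d_l^{1/8}$,
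$$u_n\le N^{13}m^{1/8}\exp\Big(2\sum_{j\in S}q_j\Big)\prod_{l=1}^hd_l^{-1/8}. \tag{13}$$

Apply Lemma 3.1 to the set $S\cup\{n_1,\dots,n_h\}$. In this set, the gap following a member of $S$ is at most $D$, and the gap following $n_l$ is at most $d_l$. Hence
$$\sum_{j\in S}q_j\le32s+16\tau|S|\log(2D)+16\tau\sum_l\log(2d_l).$$
Now $|S|\le16\sum_{j\in S}q_j$. By (9), the middle term is therefore at most half of the left-hand side. This gives
$$2\sum_{j\in S}q_j\le128s+128\tau\sum_l\log d_l\le128s+\tfrac18\sum_l\log d_l.$$
The gaps cancel in (13), leaving $u_n\le N^{13}e^{128s}z^3$. Summing over the coordinate vectors, we get $\|\Phi_{B'}(n,j)\|^2\le N^{14}e^{128s}z^3\le z^4$.

For general $B$, use the identity
$$\Phi_B(n,j)-\Phi_{B'}(n,j)=\sum_{l=j}^{n-1}\Phi_B(n,l+1)\,(B'-B)\Delta_l\Delta_l^T\,\Phi_{B'}(l,j).$$
If $K=\max_{j\le n}\|\Phi_B(n,j)\|$, the right-hand side has norm at most $KNz^2m^{-2}$. It follows that $K\le2z^2$, and then that the difference is at most $1/m$. □

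### 3.2 Convergence Analysis

We treat small and large values of $\mu=\lambda_{\min}(B)$ separately.

**LEMMA 3.4.** *With probability $1-o(1)$, the following holds for every $B\in\mathcal B$ with $0<\mu\le z^{-23}$ and every $\theta_0$. The quantity $W_n=\mathcal E_n+z^{16}u_n$ satisfies $W_m\le e^{-\mu m/4}W_0$.*

PROOF. We work on the event of Lemma 3.3. Divide the word into blocks of length $\ell=z^{22}$. Let $H_n=(2-q_n)\Delta_n\Delta_n^T$. Then $\|H_n\|\le N^2$, and $\mathbb EH_n\succeq\frac32I$ by (3). For the block starting at $j$, put
$$Z_B=\sum_{n=j}^{j+\ell-1}\Phi_B(n,j)^T(H_n-\mathbb EH_n)\,\Phi_B(n,j).$$

For a matrix $B'$ in the net, insert the indicator of $\{\|\Phi_{B'}(n,j)\|\le z^2\}$ in the $n$th term. This changes nothing on our event. Each entry of the resulting matrix is a martingale with increments at most $2N^2z^4$. It therefore exceeds $2N^4z^4\sqrt{2\ell}$ in absolute value with probability at most $2e^{-N^4}$. So with probability $1-o(1)$, we have $\|Z_{B'}\|\le3N^5z^{15}$ for all blocks and all of $\mathcal N$.

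By Lemma 3.3, passing from $B'$ to $B$ changes each term by at most $7N^2z^2/m$. Thus $\|Z_B\|\le z^{16}$ for all $B\in\mathcal B$.

Let $U=\sum_{n=j}^{j+\ell-1}u_n$. By (2),
$$\mathcal E_{j+\ell}\le\mathcal E_j-\tfrac32U+z^{16}u_j.$$
By Lemma 3.3, $u_{j+\ell}\le4z^4u_n$ for every $n$ in the block. Averaging over $n$ gives $u_{j+\ell}\le4z^{-18}U$. Hence
$$W_{j+\ell}\le W_j-U.$$

Next, (2) gives $\mathcal E_n\ge\mathcal E_{j+\ell}-N^2U$ throughout the block. Since $u_n\ge\mu\mathcal E_n$, we get $U\ge\mu\ell(\mathcal E_{j+\ell}-N^2U)$. As $\mu\ell\le1/z\le N^{-2}$, it follows that $\mu\ell\,\mathcal E_{j+\ell}\le2U$. Also $\mu\ell\,z^{16}u_{j+\ell}\le U$. Thus $\mu\ell\,W_{j+\ell}\le3U$, and
$$W_{j+\ell}\le(1+\mu\ell/3)^{-1}W_j\le e^{-\mu\ell/4}W_j.$$
Multiplying over the blocks completes the proof. □

**LEMMA 3.5.** *With probability $1-o(1)$, every $B\in\mathcal B$ with $\mu>z^{-23}$ satisfies $\|\Phi_B(m,0)\|\le e^{-\mu m/122}$.*

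PROOF. For such $B$, the value $\mu'=\lambda_{\min}(B')$ is at least $\mu/2>z^{-23}/2$. Fix any $B'\in\mathcal N$ with $\mu'>z^{-23}/2$. Divide the word into $h$ blocks of length $\ell=\lceil60\log z/\mu'\rceil$ and one shorter remainder. Then
$$h\ge\frac{m\mu'}{122\log z}\ge8N^4.$$

For $B'$ we have $u_n\le\mathcal E_n\le u_n/\mu'$. By (4), the transition matrix $\Phi$ of one block therefore satisfies
$$\mathbb E\|\Phi\|^2\le(N/\mu')(1-\mu')^\ell\le z^{-36}.$$
So $\|\Phi\|\le z^{-10}$ with probability at least $3/4$, independently for each block. By Hoeffding's bound for independent indicators, at least half of the blocks have this property, except with probability $e^{-h/8}\le e^{-N^4}$. Take a union bound over $\mathcal N$.

Now pass to $B$ using Lemma 3.3. The blocks just found have transition matrices of norm at most $z^{-9}$. The other blocks and the remainder have norm at most $z^3$. Hence
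$$\|\Phi_B(m,0)\|\le z^{-3h+3}\le z^{-2h}\le e^{-\mu'm/61}\le e^{-\mu m/122}.\qquad\square$$

**THEOREM 3.6.** *There are absolute constants $N_0$, $c_2>0$ and $C$ with the following property. For $N\ge N_0$ and $0<\tau\le c_2/\log N$, there is a cycle in $\{\pm1\}^N$ of length $P\le(Ne^{\tau N})^C$ that satisfies (8), and for which*
$$\rho(M(B))\le\exp\big(-\lambda_{\min}(B)\,P/122\big)\qquad\text{for all }B\succ0\text{ with }\operatorname{tr}B\le\tau.$$

PROOF. Fix a word for which the conclusions of Lemmas 3.4 and 3.5 hold. For $B\succ0$ in $\mathcal B$, define a norm by
$$|\theta|_B=\begin{cases}\big(\theta^TB\theta+z^{16}|B\theta|^2\big)^{1/2}&\text{if }\mu\le z^{-23},\\[2pt]|B\theta|&\text{otherwise.}\end{cases}$$
One pass through the word contracts this norm by the factor $e^{-\mu m/122}$ or better.

Let $\Omega$ be a diagonal matrix of signs. Then $\Omega B\Omega$ has the same spectrum as $B$, and $|\Omega\theta|_{\Omega B\Omega}=|\theta|_B$. Moreover,
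$$I-(\Omega\Delta)(\Omega\Delta)^TB=\Omega\big(I-\Delta\Delta^T\Omega B\Omega\big)\Omega.$$
So the word $\Omega\Delta_0,\dots,\Omega\Delta_{m-1}$ contracts $|\cdot|_B$ by the same factor.

As in Lemma 3.5 of Bhatnagar et al. [2003], take $N$ columns other than the first from a normalized Hadamard matrix of order $N'=2^{\lceil\log_2(N+1)\rceil}\le2N$. Let the rows of the resulting array be the diagonals of $\Omega_1,\dots,\Omega_{N'}$. For every $\Delta\in\{\pm1\}^N$,
$$\sum_l\Omega_l\Delta=0,\qquad\sum_l\Omega_l\Delta\Delta^T\Omega_l=N'I.$$
Concatenate the $N'$ corresponding words. The resulting cycle satisfies (8), has length $P=N'm\le(Ne^{s})^{3100}$, and contracts $|\cdot|_B$ by $e^{-\mu P/122}$. □

With random perturbations, $\mathbb E\theta_n=(I-B)^n\theta_0$. So the randomized algorithm cannot contract the mean of a general initial error faster than by $1-\mu$ per step. At the same step-size, the cycle of Theorem 3.6 achieves this rate up to a constant factor in the exponent.

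## 4. DISCUSSION ON THE PERFORMANCE OF CYCLES

Combining the two theorems gives the trade-off announced in Section 1.

**COROLLARY 4.1.** *For $N\ge N_0$ and $0<\tau\le c_2/\log N$,*
$$\log P^*(N,\tau)=\Theta(\tau N+\log N).$$
*For every fixed $\tau\in(0,2]$, we have $P^*(N,\tau)\ge2^{\Omega(N)}$.*

PROOF. Theorem 2.4 gives $\log P^*\ge\log N$ and $4\log P^*+\log36\ge c_1\tau N$. Since $\log36\le6\log P^*$, the lower bounds follow. The upper bound is Theorem 3.6. □

Equivalently, let $P$ lie between a large fixed power of $N$ and $e^{N/\log N}$. Then the largest $\tau$ for which a cycle of length at most $P$ can be $\tau$-stable is $\Theta((\log P)/N)$.

The Hadamard cycle of Bhatnagar et al. [2003] is $\tau$-stable for all $\tau<2/N$, by (2). Every $\tau$-stable cycle of polynomial length has $\tau=O((\log N)/N)$. So adding polynomially many vectors, or running through polynomially many fixed reorderings of the Hadamard rows, gains at most a logarithmic factor.

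Length alone is not enough, however. Recall that in the lexicographic cycle, $\Delta_n$ has first coordinate $-1$, followed by the $N-1$ binary digits of $n$ with $0$ written as $-1$.

**COROLLARY 4.2.** *For $N\ge512$, the lexicographic cycle of length $2^{N-1}$ is not $(1024/N)$-stable.*

PROOF. Let $h=\lfloor(N-1)/2\rfloor$. Let $u$ have entries $-1/\sqrt{2h}$ in the first $h$ coordinates, $1/\sqrt{2h}$ in the last $h$, and $0$ elsewhere. Then $u$ is orthogonal to $\Delta_0$ and $\Delta_{2^h}$. For $0<n<2^h$, we have $\langle\Delta_n,u\rangle^2=2\nu_n^2/h$, where $\nu_n$ is the number of binary ones in $n$. Now
$$\sum_{0<n<2^h}\frac1{\nu_n}\le2\sum_{\nu=1}^h\binom h\nu\frac1{\nu+1}\le\frac{4(2^h-1)}{h+1}.$$
So the harmonic mean of the $\nu_n$, and hence their geometric mean, is at least $(h+1)/4$. The geometric mean of $\langle\Delta_n,u\rangle^2$ is then at least $N/16$. With $\tau=1024/N$, Lemma 2.2(a) gives $36N\,8^NR\ge2^{2^h-1}$. This forces $R>1$. □

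Thus the lexicographic cycle has stability threshold $\Theta(1/N)$. Theorem 3.6 provides much shorter cycles whose threshold is at least $c_2/\log N$.

The restriction on the step-size also limits the speed of convergence on easy problems. Suppose that one step-size must serve for all costs with $\operatorname{tr}A\le T$, and consider $A=(T/N)I$. Then $B=(\tau/N)I$ with $\tau=aT$, and $\det M(B)=(1-\tau)^P$. For $\tau\le1/2$, it follows that $\rho(M(B))^{1/P}\ge e^{-2\tau/N}$.

A $\tau$-stable cycle with $\log P=o(N)$ has $\tau=O((\log P)/N)$. Asymptotically, it therefore needs $\Omega(N^2/\log P)$ steps to halve a worst-case error on this cost. By (4) with $\tau=1/3$, random perturbations need only $O(N)$ steps.

## 5. CONCLUSIONS

About $N$ deterministic perturbations reproduce the averages of random ones, but exponentially many are needed to reproduce their stability. For constant step-size SPSA with ±1 cycles on quadratic costs, we have determined the logarithm of the necessary length up to a constant factor, for large $N$ and all $\tau\le c_2/\log N$. The lower bound continues to hold up to the step-sizes of the randomized algorithm. We have not optimized the constants, and the results describe growth with $N$ rather than performance in small dimensions.

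Several questions remain. We do not know whether length $2^{O(N)}$ suffices when $\tau$ is a small constant. The restriction in our construction comes from the last inequality in (9). The construction is also not explicit. Finally, the lower bound assumes ±1 entries and a constant step-size. It would be of interest to extend it to real-valued perturbations, and to learn whether step-sizes that vary within a cycle can evade it.
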